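# Sudoku Encodes Circuits at Optimal Size: The Limits of Trial & Error on Large Boards

Claude

*Autonomous unpublished manuscript*

## Abstract

Sudoku serves as a stand-in for all of NP when Transformers are trained to search by trial and error. Yet the standard NP-completeness proof uses at most $N$ of the $N^2$ cells of an $N\times N$ board. We show that every Boolean circuit of size $S$ can be converted in polynomial time into a puzzle with $O(S\log S)$ cells whose solutions correspond one-to-one to its satisfying inputs. This size is optimal among encodings in which each input bit is read from a fixed entry. Under the Exponential Time Hypothesis, it follows that Sudoku needs worst-case time $2^{\Omega(N^2/\log N)}$, against a known upper bound of $2^{O(N^2)}$. With no complexity assumption, we also construct uniquely solvable puzzles that need $\Omega(N^2)$ correct guesses before the basic rules can finish them. On these puzzles, a single wrong guess can cost depth-first search $2^{\Omega(N^2)}$ steps. The main tool is a quadratic weighting that fits an expander with $\Omega(N^2)$ vertices inside the board.

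## 1 Introduction

Language models can be taught to solve combinatorial problems by applying simple rules, guessing, and undoing mistakes. Giannoulis, Pantis and Tzamos [GPT25] train such a model on $9\times9$ Sudoku and propose reasoning time as the next quantity to minimize. They find that about 99.8% of their puzzles have a one-guess *backdoor*: after one correct guess, the basic rules complete the board. They also note that their method applies to larger boards, where Sudoku is NP-complete. This raises two questions. How much of NP fits on a board of a given size? And how much guessing and backtracking can such a board require, however well the solver is trained?

In this work, we study both questions in the worst case. A board has side $N=n^2$. Its rows are grouped into $n$ *bands* and its columns into $n$ *stacks*, and a band meets a stack in a *box*. A solution places each of $N$ symbols once in every row, column and box. The *basic rules* fill a cell that has only one candidate, or place a symbol that has only one position in a row, column or box.

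Earlier results leave a wide gap. Yato and Seta [YS03] prove NP-completeness by placing a partial Latin square of order $n$ in a Sudoku of side $n^2$, building on [Hol81, Col84]. Eppstein and Zhang [EZ26] solve any puzzle with $B$ blanks in time $2^B\,\mathrm{poly}(N)$. The puzzles of [YS03] have $B\le N$, so they cannot yield an exponent beyond $O(N)$. The general upper bound has exponent $N^2$.

Closer to our work, Kowalik and Socała [KS18] obtain a lower bound with a quadratic exponent for list edge coloring. There, every edge has its own freely chosen list. In Sudoku, the candidates of a cell are dictated by its row, column and box, so gadgets that share these lines interfere with each other. Controlling this interference is the main difficulty.

## 2 Methodology

View rows, columns and symbols as vertices, and entries as triangles. Apart from the box constraints, solving a puzzle means partitioning a graph on $3N$ vertices into triangles. We want this graph to hold $\Omega(N^2)$ gadgets. By the triangle removal lemma [RS78], it must then contain $\Omega(N^3)$ triangles, almost all of them unintended.

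We keep the unintended triangles and make them unusable. We weight the edges so that the total weight is zero, the intended triangles have weight zero, and all other triangles have positive weight. Strassen [Str87] used the weight $(r+c-s)^2$ in this way to isolate $\Omega(N^2)$ *independent* triangles. Our gadgets must also communicate. We show that a constant number of such quadratic weights can be joined consistently along the shears $(x,y)\mapsto(x+y,y)$ and $(x,y)\mapsto(x,x+y)$. These shears and their translates generate an expander, through which any circuit can be wired.

**Summary of our contributions.**

**An optimal encoding.** Circuits of size $S$ fit in $O(S\log S)$ cells. When inputs are read from fixed entries, some circuits need that many (Theorem 3.2).

**The worst-case running time.** Under the Exponential Time Hypothesis, the exponent $N^2$ is optimal up to a factor $O(\log N)$. The lower bound extends to Latin square completion and triangle decomposition (Corollary 3.3).

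**Unconditional limits on trial and error.** The worst-case backdoor size is $\Theta(N^2)$. Recovering from a wrong guess can take $2^{\Omega(N^2)}$ steps under every branching policy (Theorem 4.1 and Corollary 4.2).

## 3 Circuits as Sudoku – an optimal encoding

### 3.1 Method overview

**Entries and faces.** An entry $(r,c,s)$ has four *faces*: the pairs $(r,c)$, $(r,s)$, $(c,s)$, and the *box face* $(\mathrm{band}(r),\mathrm{stack}(c),s)$. A *puzzle* is a set of entries, called clues, with no repeated face. A *grid* uses every face exactly once. The solutions of a puzzle are the grids that contain it.

**Addition systems.** An *addition system* has variables in $\{0,1\}$ and integer equations of the forms $w=u$ and $w=u+v$. The all-zero assignment is always a solution. For given $u,v$, the equations
$$u=a+b,\qquad v=a+c,\qquad d=b+c \tag{1}$$
have exactly one solution, and in it $a=u\wedge v$ and $d=u\oplus v$. So a circuit over $\{\wedge,\oplus\}$ becomes a system of linear size with exactly one solution per input. Every Boolean function that vanishes at zero has such a circuit.

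**The host graph.** Throughout, $m=q^2$ with $q\ge3$ odd. The Gabber–Galil graph $W_m$ has point set $\mathbb Z_m^2$. It joins $(x,y)$ to its images under four permutations:
$$(x+y,\,y),\quad (x+y+1,\,y),\quad (x,\,x+y),\quad (x,\,x+y+1).$$
A *layout of load $\ell$* places the variables and equations of a system on points, at most $\ell$ per point. Every equation must be within distance one of each of its variables.

**Theorem 3.1 (Embedding).** For every $\ell$ there is a constant $C_\ell$ with the following property. Suppose we are given an addition system with a layout of load $\ell$ on $W_m$, and a square $N\ge C_\ell m$. In time polynomial in $N$, we can construct a puzzle $P$ of side $N$ and label every possible entry by a constant or a literal so that:

1. The map $\xi\mapsto L(\xi)=\{\text{entries whose label is true under }\xi\}$ is a bijection from the solutions of the system to the solutions of $P$.
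2. At most $C_\ell m^2$ entries have nonconstant labels.
3. Every variable $u$ has a blank cell with two entries $e_u^0,e_u^1$, labeled $\neg u$ and $u$. Neither shares a face with a clue.
4. Dropping the box constraints creates no new solutions.

The proof is in Appendix B.

### 3.2 Results

Circuits have fan-in two, and their size counts inputs as well as gates. A puzzle *represents* a circuit with $k$ inputs if there are entries $e_1,\dots,e_k$ such that the vectors $(\mathbf 1[e_i\in L])_{i\le k}$, over all solutions $L$, are exactly the satisfying inputs.

**Theorem 3.2.** Every circuit of size $S\ge2$ is represented by a puzzle with $O(S\log S)$ cells that has exactly one solution per satisfying input. The puzzle is computable in polynomial time. For all large $S$, some circuit of size at most $S$ is represented only by puzzles with $\Omega(S\log S)$ cells.

*Proof.* Add an input $o$ to play the role of the constant 1. Rewrite the circuit over $\{\wedge,\oplus\}$, and let $w$ be the conjunction of its output with $o$. By (1), we get an addition system of size $O(S)$. Its solutions with $w=1$ correspond one-to-one to the satisfying inputs. Lemma C.2 lays it out with constant load on $W_m$, where $m^2=O(S\log S)$. Apply Theorem 3.1 with $N=O(m)$ and add the clue $e_w^1$.

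For the lower bound, recall that every function of $k$ bits has a circuit of size $O(2^k/k)$ [Lup58]. So we can choose $k$ with $2^k=\Theta(S\log S)$ such that all $2^{2^k}$ functions have size at most $S$. The function that a puzzle represents is determined by its side, its unused faces, the entries $e_i$, and which of those entries are clues. For side at most $N$, this description has $4N^2+O(k\log N)$ bits. It must have at least $2^k$ bits to cover all functions, so $N^2=\Omega(S\log S)$. ∎

The Exponential Time Hypothesis (ETH) states that, for some $\eta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\eta\nu})$. Its randomized and nonuniform versions say the same of randomized algorithms and of circuits.

**Corollary 3.3.** Each of the following holds for some $\varepsilon>0$.

1. Under ETH, no algorithm decides whether a puzzle is solvable in time $O(2^{\varepsilon N^2/\log N})$. The same holds for completing partial Latin squares of order $N$, and for partitioning the edges of a graph on $3N$ vertices into triangles.
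2. Under randomized ETH, no randomized algorithm solves every uniquely solvable puzzle in expected time $O(2^{\varepsilon N^2/\log N})$.
3. Under nonuniform ETH, item 2 also holds for algorithms with $\mathrm{poly}(N)$ bits of advice, such as trained weights.

*Proof.* For any $\eta>0$, the sparsification lemma [IPZ01] writes a 3-CNF, in time $2^{\eta\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\eta\nu}$ 3-CNFs on the same variables with $O_\eta(\nu)$ clauses each. Theorem 3.2 turns each of them into a puzzle with $N^2/\log N=O_\eta(\nu)$. If item 1 failed for every $\varepsilon$, we could decide 3-SAT in time $O(2^{2\eta\nu})$ for every $\eta$. The other two problems follow from Theorem 3.1(4), using the graph of unused pairs for the last one.

Randomized ETH implies its analogue for 3-CNFs with at most one satisfying assignment [CIKP08]. Sparsification and Theorem 3.2 both preserve this promise. Running the solver with a time limit, checking its output and repeating gives item 2. For item 3, hardwire the advice, reduce the error until one random string works for all inputs, and fix that string. ∎

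## 4 Beyond conditional hardness – guesses and backtracking

For solvers that reason by rules and backtracking, we can remove both the hypothesis and the logarithm.

Encode a puzzle $P$ with one variable $z_e$ per entry. For each face, include a clause saying that some entry uses it, and binary clauses saying that no two entries do. Include a unit clause for each clue. The basic rules are carried out by unit propagation in this formula. If $L$ is the unique solution, adding the clause $\bigvee_{e\in L}\neg z_e$ gives an unsatisfiable formula $\mathrm{Uniq}(P)$.

A uniquely solvable puzzle is *minimal* if deleting any clue destroys uniqueness. Minimal puzzles are exactly the possible outputs of the generator in [GPT25].

**Theorem 4.1.** There is $\delta>0$ such that every sufficiently large square $N$ admits a minimal puzzle $P$ of side $N$, with solution $L$, that has the following property. Whenever $P\subseteq P'\subseteq L$ and $|P'\setminus P|\le\delta N^2$, every resolution refutation of $\mathrm{Uniq}(P')$ has at least $2^{\delta N^2}$ clauses.

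The proof is in Appendix D.

**Corollary 4.2.** After any $\delta N^2$ or fewer correct guesses on this puzzle:

1. The basic rules do not complete the board.
2. There is a wrong guess that depth-first search with the basic rules needs $2^{\Omega(N^2)}$ steps to refute, under every branching policy.

*Proof.* If the rules completed the board, unit propagation would refute $\mathrm{Uniq}(P')$ in polynomial size.

Now suppose that every wrong entry $e$ can be refuted by some search of at most $T$ steps. The search tree gives a resolution derivation of $\neg z_e$ of size $T\cdot\mathrm{poly}(N)$. From these at most $N^3$ clauses we derive $z_e$ for all $e\in L$, and then the empty clause. Hence $T\cdot\mathrm{poly}(N)\ge2^{\delta N^2}$. ∎

## 5 Summary, limitations and future work

An $N\times N$ Sudoku can represent every circuit of size $cN^2/\log N$, for a constant $c>0$, and this order is optimal. This gives quantitative support for using Sudoku as a testbed for NP search. It also limits what learned guessing can achieve in the worst case.

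Our puzzles are specially constructed and our constants are large. We make no claim about random puzzles or about $9\times9$ boards. A factor $\log N$ remains between the exponent in Corollary 3.3 and the upper bound. By Theorem 3.2, a smaller representation of general circuits cannot close this gap. By Theorem 3.1, a $2^{o(N^2)}$ algorithm would decide in subexponential time whether a constant-load addition system on $W_m$ has a nonzero solution.

## A Related work

**Latin squares and Sudoku.** The tori and the hexagon gluing in Appendix B.1 come from Holyer [Hol81] and were applied to Latin squares by Colbourn [Col84]. Lemma B.5 is a Sudoku analogue of Evans's embedding theorem [Eva60]. Related completion arguments appear in [CHV11, MM17].

**Expanders and proof complexity.** Backdoors were introduced in [WGS03]. Appendix C follows the minor embedding argument of Krivelevich and Nenadov, presented in [Kri19]. Appendix D applies the width method of [BW01] to a variant of the flow formulas of [AR03].

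The new ingredients are the weighted frame of Appendix B.2 and the way the gadgets are folded into it while respecting boxes.

## B Proof of Theorem 3.1

Constants in this appendix may depend on $\ell$. The graphs we construct are tripartite, with vertices of type row, column or symbol. All identifications and maps preserve types. A *decomposition* is a partition of the edges into triangles.

We first build a gadget graph $F$ with $O(m^2)$ vertices. We then fold it onto $O(m)$ vertices and fill in the rest of the board.

### B.1 The gadget graph

We use three kinds of *blocks*.

**Torus.** Let $k$ be a large constant multiple of 3. On $\mathbb Z_k^2$, join $v$ to $v+(1,0)$, $v+(0,1)$ and $v+(1,1)$. The type of a vertex is its coordinate sum modulo 3. The triangles are the *0-triangles* $\{v,v+(1,0),v+(1,1)\}$ and the *1-triangles* $\{v,v+(0,1),v+(1,1)\}$.

Each edge lies in one triangle of each kind, and the triangles are connected through shared edges. So there are exactly two decompositions, one of each kind. We call the kind the *value* of the torus.

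**Adder.** For $w=u+v$, take three tori. Choose a 1-triangle in those of $u$ and $v$, and a 0-triangle in that of $w$. In each torus, delete the three edges of the chosen triangle. The other six edges of its three neighboring triangles now form a chordless hexagon. Identify the three hexagons.

Every triangle of the result lies in one torus. Within a torus, the surviving triangles are connected through non-hexagon edges, and each such edge lies in one triangle of each kind. So in any decomposition each torus still has a value. A torus covers the whole hexagon if its value is the kind of its deleted triangle, and covers none of it otherwise. The decompositions therefore correspond one-to-one to the values with $u+v+(1-w)=1$.

**Rectangle.** This is $K_{2,2,2}$, with triangles indexed by $\{0,1\}^3$. Its two decompositions are the parity classes. Its *ports* are the triangles $000$ and $111$. Each decomposition contains exactly one port.

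**Assembly.** Take a torus for each variable and an adder for each equation $w=u+v$. For each equation $w=u$, take one torus that serves both occurrences.

For every occurrence of a variable $u$ and every $b\in\{0,1\}$, designate two ports: a $b$-triangle in the torus of $u$, and a $(1-b)$-triangle in the torus of the occurrence. Join them by a *chain* of 21 rectangles, identifying one port of each block with one port of the next. Each variable has $O(1)$ occurrences. So, for large $k$, we can choose the ports in a block pairwise vertex-disjoint and away from the hexagon. Call the resulting graph $F$.

Call the odd-numbered rectangles of each chain *vertical*, and all other blocks *horizontal*. Two distinct blocks are disjoint unless one is horizontal, the other is vertical, and they meet in exactly one port.

**Lemma B.1.** The decompositions of $F$ are in bijection with the solutions $\xi$ of the system. The decomposition $D(\xi)$ contains no port. Every other triangle belongs to $D(\xi)$ exactly when a fixed literal is true.

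*Proof.* We first check that every triangle of $F$ lies in a block. Choose a block for each of its edges. No three distinct blocks meet pairwise, so two of the edges lie in one block $B$. If the third lies in another block, both of its ends lie in the shared port, so it belongs to $B$ as well.

Let $D$ be a decomposition. Remove from a block $B$ the non-port triangles of $D$ that lie in $B$. Only port edges remain. Since $B$ has a decomposition, each of its vertices has equally many edges to the two other types, and removing triangles preserves this. The ports of $B$ are disjoint, so what remains is a union of whole ports. Together with the removed triangles, these form a decomposition $T_B$ of $B$.

A port shared by $B$ and $B'$ must belong to $T_B$ or $T_{B'}$, since otherwise $D$ covers its edges twice. A chain has 22 ports, and its rectangles account for at most 21. So at least one end block contains its port. If $u$ and $u'$ are the values of a variable and its occurrence, this says that $u=b$ or $u'=1-b$. Taking both values of $b$ gives $u=u'$. Hence the values solve the system.

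It follows that exactly one end block of each chain contains its port. Starting from the other end, the decompositions of the rectangles are forced one after another, and they depend only on $u$. Each port belongs to exactly one $T_B$, and its edges are covered by non-port triangles of the other block.

Conversely, given a solution, choose the $T_B$ in this way and discard the ports. Every edge is then covered once. ∎

We next partition the vertices of $F$ into *groups*. The rows of each horizontal block form a group, as do the columns of each vertical block. Every other vertex is a group by itself. The *formal box face* of a triangle is the triple of its groups.

**Lemma B.2.** The triangles of $D(\xi)$ have distinct formal box faces, and the set of these faces does not depend on $\xi$.

*Proof.* In a horizontal block, the formal box face of a triangle is determined by its column–symbol edge. In a vertical block, it is determined by its row–symbol edge. So all decompositions of a block have the same multiset of formal box faces. Since $D(\xi)$ is the union of the $T_B$ with one copy of each port removed, its multiset is independent of $\xi$.

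Suppose distinct triangles $(r,c,s)$ and $(r',c',s)$ of $D(\xi)$ have the same formal box face. They share no edge, so $r\ne r'$ and $c\ne c'$. Thus $r,r'$ lie in a horizontal block $A$, and $c,c'$ lie in a vertical block $B$.

Blocks of the same orientation are disjoint, so each of the two triangles lies in $A$ or in $B$. They cannot lie in the same one, because $A\cap B$ has at most one row and one column. Say the first lies in $A$ and the second in $B$. Then the shared port is $(r',c,s)$, and each triangle uses one of its edges. So neither $T_A$ nor $T_B$ contains the port, a contradiction. ∎

### B.2 A weighted frame

**Lemma B.3.** One can construct in polynomial time a tripartite graph $\Gamma$ on $O(m)$ vertices, a set of *marked* triangles, and edge weights $\varphi$, with the following properties.

1. Every triangle has nonnegative total weight, and has weight zero exactly when it is marked.
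2. Every edge lies in at least one and at most $O(1)$ marked triangles.
3. Distinct points $p$ of $W_m$ have distinct marked *home* triangles $h(p)$. Each edge $pp'$ of $W_m$ has a *route* of 11 marked triangles from $h(p)$ to $h(p')$, in which consecutive triangles share an edge. Each marked triangle lies on $O(1)$ routes.
4. The rows can be split into $O(q)$ bands of size $O(q)$, and the columns into $O(q)$ stacks of size $O(q)$, so that a marked triangle is determined by its band, stack and symbol.

*Proof.* The vertices are divided into 59 *classes*, each a copy of $\{0,\dots,3m-1\}$. Start with a row class $X$, a column class $Y$ and a symbol class $Z$. For $p=(x,y)$ with $0\le x,y<m$, mark
$$h(p)=(x,y,x+y)\in X\times Y\times Z.$$

**Tracks.** For each $\tau\in\{0,1,-m,1-m\}$, form a *track* of classes $V_0,\dots,V_{10}$. Here $V_0=V_9=X$ and $V_1=V_{10}=Y$, while $V_2,\dots,V_8$ are new. The class $V_j$ consists of rows, columns or symbols according as $j\equiv0,1,2\pmod 3$.

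For every point with $0\le x+y+\tau<m$, define $v_j\in V_j$ by
$$(v_0,\dots,v_{10})=(x,\ y,\ x{+}2y,\ x{+}y,\ y,\ x{+}2y,\ x{+}y,\ y,\ x{+}2y,\ x{+}y{+}\tau,\ y).$$
Mark the triangles $\{v_{j-1},v_j,v_{j+1}\}$ for $1\le j\le9$. Form four more tracks in the same way, exchanging $x$ with $y$, $X$ with $Y$, and rows with columns. Let $\Gamma$ be the union of the marked triangles.

The home triangles form one *sheet*. The triangles with a given track and index $j$ form another. Within a sheet, a triangle determines its point. The nine triangles above lead from $h(x,y)$ to $h(x+y+\tau,y)$, and the eight tracks account for all edges of $W_m$. This proves item 3.

**Quadratics.** Write $r,c,s$ for the values of a triangle's row, column and symbol. Each sheet has a nonnegative quadratic that vanishes on its marked triangles:

| Sheet | Quadratic |
|---|---|
| home | $(r+c-s)^2$ |
| $j=1$ | $Q_1=\tfrac12(r+2c-s)^2$ |
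| $2\le j\le7$ | $Q_j=(r+c-s)^2$ |
| $j=8,9$ | $Q_j=(r+c-s-\tau)^2$ |

For the other four tracks, exchange $r$ and $c$. On the zero set of each quadratic, any two coordinates determine the third. There are 73 sheets, so item 2 follows.

**Weights.** Fix a track and treat $v_0,\dots,v_{10}$ as independent variables. In each $Q_j$, the cross term between two consecutive classes is $2rc$, $-2cs$ or $-2rs$, according to their types. This includes $Q_1$, whose exceptional term $-rs$ joins the nonconsecutive classes $V_0$ and $V_2$. Write $\beta_j(v_j,v_{j+1})$ for this cross term. Then
$$Q_j=\beta_{j-1}(v_{j-1},v_j)+\beta_j(v_j,v_{j+1})+g_j(v_j)+f_j(v_{j-1},v_{j+1})$$
for some polynomials $g_j$ and $f_j$.

Weight the edges between $V_j$ and $V_{j+1}$ by
$$\varphi_j=\begin{cases}\beta_j & j=0,9,\\ \beta_j+g_j(v_j) & 1\le j\le7,\\ \beta_8+g_8(v_8)+g_9(v_9) & j=8.\end{cases}$$
For every $1\le j\le9$, the polynomial $Q_j-\varphi_{j-1}-\varphi_j$ does not involve $v_j$. Use it to weight the edges between $V_{j-1}$ and $V_{j+1}$. Finally, give the $XZ$ edges weight $(r-s)^2$ and the $YZ$ edges weight $c^2-2cs$.

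The only pair of classes that has been weighted more than once is $XY$, and it receives $2rc$ every time. So $\varphi$ is well defined. By construction, any triangle on the three classes of a sheet has weight equal to that sheet's quadratic.

**There are no other triangles.** Within a track, index the classes by $\mathbb Z_9$. Adjacent classes have cyclic distance at most two, so three pairwise adjacent classes are consecutive. The new classes of different tracks are not adjacent to each other or to $Z$. Thus every triangle lies on the classes of a sheet and has nonnegative weight.

Each sheet has a pair of classes used by no other sheet, namely $V_{j-1}V_{j+1}$ or $XZ$. The edge of a triangle on this pair comes from a marked triangle of that sheet. If the triangle has weight zero, its third vertex is determined, so it is that marked triangle. This proves item 1.

**Bands and stacks.** Split each row class according to $\lfloor r/q\rfloor$, and each column class according to $c\bmod q$. Two marked triangles with the same band, stack and symbol lie in the same sheet. They therefore satisfy $a(r-r')+b(c-c')=0$ with $a,b\in\{1,2\}$. Since $q$ is odd and divides $c-c'$, it divides $r-r'$. But $|r-r'|<q$, so $r=r'$, and then $c=c'$. This proves item 4. ∎

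### B.3 Folding the gadgets into the frame

Define a map $\pi:F\to\Gamma$ as follows. Map the block of each variable or equation onto the home triangle of its point. If the two ends of a chain are at the same point, map the whole chain there too.

Otherwise, map the successive ports of the chain along the route between the two points. Rectangles $2i-1$ and $2i$ handle step $i$ of the route, for $1\le i\le10$. A step changes one vertex. If it changes the row, take the step in the vertical rectangle. If not, take it in the horizontal one. Every remaining rectangle has both ports on the same marked triangle.

The two ports of a rectangle contain all its vertices, so this defines $\pi$. It has three properties:

- Every triangle of $F$ maps to a marked triangle.
- Every group maps to a single vertex.
- Every edge of $\Gamma$ has $O(1)$ preimages, by Lemma B.3(2,3).

For a marked triangle $t$, let $E_t$ be the set of endpoints of the edges of $F$ that map to edges of $t$. Each $E_t$ meets $O(1)$ groups, and each group meets $O(1)$ of the sets $E_t$. We can therefore color the groups greedily with $O(1)$ colors so that the groups meeting any one $E_t$ have distinct colors. Number the vertices within each group, and set
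$$\Phi(v)=\big(\pi(v),\ \text{color of the group of }v,\ \text{number of }v\big).$$
Then $\Phi$ is injective on each $E_t$. In particular, it is injective on edges.

Let $G=\Phi(F)$, a graph with $O(m)$ vertices. Define the band of a row of $G$ to be its band in $\Gamma$ together with its color, and define stacks likewise. There are $O(q)$ bands and stacks, each of size $O(q)$.

**Lemma B.4.** The decompositions of $G$ are exactly the sets $\Phi(D(\xi))$. None of them repeats a box face, and all of them use the same box faces.

*Proof.* Each $\Phi(D(\xi))$ is a decomposition, because $\Phi$ is injective on edges.

Give each edge of $G$ the weight of the corresponding edge of $\Gamma$. All triangles of $\Phi(D(0))$ have weight zero, so the total weight of $G$ is zero. Every triangle of $G$ has nonnegative weight. Hence every triangle of every decomposition has weight zero, and so lies over a marked triangle $t$. Since $\Phi$ is injective on $E_t$, the preimages of its three edges form a triangle of $F$. The decomposition therefore lifts to $F$, and Lemma B.1 applies.

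Triangles with the same formal box face have images with the same box face. Conversely, if two images have the same box face, they lie over the same marked triangle $t$ by Lemma B.3(4). Their groups then meet $E_t$ and have matching colors, so they coincide. Lemma B.2 completes the proof. ∎

### B.4 Filling the rest of the board

**Lemma B.5.** Let $n\ge4a$. Select $a$ stacks, and $a$ columns in each of them. Any puzzle that lies in the selected columns and has at most $a^2$ clues per column extends to a grid. The extension can be found in polynomial time.

*Proof.* We use two standard consequences of Hall's theorem. A bipartite graph with two sides of size $k$ and minimum degree at least $k/2$ has a perfect matching. A regular bipartite graph splits into perfect matchings.

*Step 1: fill the selected columns.* Treat them one at a time, matching the $k\ge N-a^2$ empty cells of the column to its $k$ missing symbols. A cell excludes at most $a^2$ symbols through its row and at most $an$ through its box. A symbol is excluded from at most $a^2$ cells through rows and at most $an$ through boxes. Since $a^2+an\le(N-a^2)/2$, a perfect matching exists.

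*Step 2: assign symbols to segments.* A *segment* is the intersection of a row and a stack. We give each segment $n$ symbols, including those it already holds, so that every row and every box receives each symbol once.

Fix a band and treat its $a$ selected boxes in turn. Match the $n(n-a)$ missing symbols of the box to its empty cells, avoiding symbols already assigned to the same row. Record only the segment that each symbol receives. Each cell and each symbol has at most $an\le n(n-a)/2$ exclusions, so the matching exists.

Each symbol is now missing from $n-a$ rows of the band, and each row is missing $n(n-a)$ symbols. In the graph of missing pairs, split each row into $n$ vertices of degree $n-a$. This regular graph splits into $n-a$ perfect matchings. Assign one to each unselected stack.

*Step 3: assign columns.* In each stack, the graph between segments and their symbols is $n$-regular. Remove the perfect matchings given by the columns already filled. Split the remainder into perfect matchings, one for each empty column. ∎

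*Proof of Theorem 3.1.* For a suitable $a=O(q)$ and any $n\ge4a$, place the bands, stacks and symbols of $G$ on a board of side $n^2$. By Lemma B.4, $T=\Phi(D(0))$ has no repeated face. Extend it to a grid $L_0$ by Lemma B.5, and set $P=L_0\setminus T$.

The completions of $P$ as a Latin square are given by the decompositions of $G$. By Lemma B.4, they are the sets $P\cup\Phi(D(\xi))$, and all of them satisfy the box constraints. Label the clues by 1, the images of non-port triangles by their literals from Lemma B.1, and all other entries by 0. This gives items 1, 2 and 4.

For item 3, choose a row–column edge of the torus of $u$ far from all ports, and let $e_u^0,e_u^1$ be the images of its two triangles. Their pair faces are edges of $G$. Each has the same box face as the image of the 0-triangle on its column–symbol edge, and that image belongs to $T$. So none of their faces is used by $P$. ∎

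## C Laying out a system on the expander

Write $M=m^2$, and let $\partial B$ be the set of neighbors of $B$ outside $B$.

**Theorem C.1 (From [GG81]).** Every set $B$ of points of $W_m$ satisfies
$$|\partial B|\ge\tfrac{2-\sqrt3}{4}\,(1-|B|/M)\,|B|.$$

In particular, $|\partial B|\ge\alpha|B|$ whenever $|B|\le3M/4$, where $\alpha=1/60$.

**Lemma C.2.** After adding copies of variables, an addition system of size $S\ge2$ has a layout of load 7 on some $W_m$ with $m^2=O(S\log S)$. The layout can be found in polynomial time.

*Proof.* Use equations $w=u$ to make every variable occur at most three times. The incidence graph $K$ of variables and equations then has $O(S)$ vertices and maximum degree three. Let $\rho=\lceil\log M/\log(1+\alpha/2)\rceil$. Choose $M=O(S\log S)$ so that $|V(K)|(4\rho+1)\le\alpha M/10$.

We assign to the vertices of $K$ disjoint connected *regions* of at most $4\rho+1$ points, with adjacent vertices receiving adjacent regions. During the construction, the points are divided into the union $A$ of the current regions, a discarded set $B$, and a free set $R$. Initially all points are free. We maintain the invariant
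$$|\partial B\cap R|\le\alpha|B|/2.$$

Pick a vertex $v$ that has no region, and do the first of the following that applies.

1. If the region of a neighbor of $v$ has no free neighbor, discard that region.
2. Choose a free point next to each existing region of a neighbor of $v$, or any free point if there is no such region. Grow balls around the chosen points in $W_m[R]$. If a ball $U$ has $|U|\le M/2$ and fewer than $\alpha|U|/2$ free neighbors, discard $U$.
3. Otherwise, each ball exceeds $M/2$ points by radius $\rho$. Join the first chosen point to the others by free paths of length at most $2\rho$. Their union is the region of $v$.

Every step preserves the invariant. While $|B|\le3M/4$, expansion gives $\alpha|B|\le\alpha|B|/2+|A|$, so $|B|\le M/5$. A step adds at most $M/2$ points to $B$, so this bound persists and $R$ stays nonempty. Each step enlarges $B$ or shrinks $R$. The process therefore finishes within $2M$ steps.

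Place each vertex of $K$ at a point of its region. Route each edge along a path within its two regions, and copy the variable along that path. A point lies on at most three paths, and each path contributes one variable and one equation there. The load is at most 7. ∎

## D Proof of Theorem 4.1

**Theorem D.1 (From [BW01]).** Let an unsatisfiable CNF have $\nu$ variables and clauses of width at most $k$. If every resolution refutation contains a clause of width at least $w\ge k$, then every refutation has size $\exp(\Omega((w-k)^2/\nu))$.

**A stronger expander.** Let $\sigma_1,\dots,\sigma_4$ be the permutation matrices that define $W_m$. The matrix $\sum_i(2I+\sigma_i+\sigma_i^{\mathsf T})$ is positive semidefinite and has row sums 16. By Theorem C.1 and Cheeger's inequality, it has a constant spectral gap. So a constant power $A$ of it, with row sums $d$, has second eigenvalue at most $d/50$. Consequently,
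$$\mathbf 1_U^{\mathsf T}A\mathbf 1_U\le\frac{d|U|^2}{M}+\frac{d|U|}{50}\le\frac{d|U|}{25}\qquad\text{whenever }|U|\le M/50. \tag{2}$$

Let $H$ be the multigraph with $A_{uv}$ edges between distinct points $u$ and $v$. Applying (2) to single points shows that its degrees lie between $24d/25$ and $d$. The ends of each edge are at bounded distance in $W_m$.

**The puzzle.** Give each edge of $H$ two input bits. One says whether the edge is on, and the other gives its direction. Call a vertex *satisfied* if all bits of its edges are zero, or if more on edges leave it than enter it. Total outdegree equals total indegree, so only the all-zero input satisfies every vertex.

Let $b_v$ indicate that $v$ is unsatisfied. This function vanishes at zero and depends on $O(1)$ bits. Store the bits of each edge at one end, copy them along a shortest path to the other end, and compute $b_v$ at $v$ using (1). This gives an addition system of constant load $\ell$ with exactly one solution per input $\omega$. Each of its variables is determined by the edges at a single vertex.

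Let $m$ be the largest odd square with $C_\ell m\le N$, so that $M=\Theta(N^2)$. Apply Theorem 3.1, and write $L(\omega)$ for the grid of input $\omega$. Add the clues $e^0_{b_v}$ for all $v$. The resulting puzzle has the unique solution $L=L(0)$. Delete clues until it is minimal, and call it $P$.

**Accounting for the guesses.** Choose $\delta$ small enough that $\delta N^2\le z:=\lfloor M/100\rfloor$. For each entry of $P'\setminus P$ with a nonconstant label, choose a vertex whose edges determine that label. Pad the chosen vertices to a set $Z$ of size $z$.

Repeatedly add to $Z$ any vertex with at least $d/4$ edges into it. This stops before $z$ additions, since otherwise a set of size $2z$ would violate (2). Let $R$ be the complement of the final set. Every vertex of $R$ has more than $0.7d$ edges inside $R$.

Let $\mathcal I$ be the set of inputs in which the edges inside $R$ are on, with arbitrary directions, and all other bits are zero. In $\mathrm{Uniq}(P')$, fix every variable that is constant on $\{L(\omega):\omega\in\mathcal I\}$ to that constant. Fixing variables does not increase the minimum refutation size.

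Only $O(M)$ variables remain, by Theorem 3.1(2). The clause $\bigvee_{e\in L}\neg z_e$ disappears, because $e_u^0$ is fixed to false when $u$ is the on-bit of an edge inside $R$. All other clauses have width at most $N$. Every remaining clause holds on $L(\omega)$ for all $\omega\in\mathcal I$, except for clues $e^0_{b_v}$ with $v\in R$. Such a clue holds exactly when $v$ is satisfied.

**Every refutation has a wide clause.** For a clause $C$, let $\mu(C)$ be the least size of a set $U\subseteq R$ such that $C$ holds whenever $\omega\in\mathcal I$ satisfies all of $U$. This is well defined, since no $\omega\in\mathcal I$ satisfies all of $R$. Initial clauses have $\mu\le1$. The value of $\mu$ on a resolvent is at most the sum of its values on the two premises.

Every $U\subseteq R$ with $|U|\le M/50$ can be satisfied. Indeed, by (2), some $v\in U$ has at most $d/25$ edges into $U$. Satisfy $U\setminus\{v\}$ by induction, and then direct all edges between $v$ and $R\setminus U$ away from $v$. This gives $v$ more than $d/2$ outgoing edges and does not affect the rest of $U$.

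So the empty clause has $\mu>M/50$. In any refutation, the first clause $C$ with $\mu(C)>M/100$ has $\mu(C)\le M/50$. Let $U$ attain $\mu(C)$. By (2), at least half of the vertices of $U$ have at most $2d/25$ edges into $U$.

Let $v$ be such a vertex. By minimality, some $\omega\in\mathcal I$ satisfies $U\setminus\{v\}$ and falsifies $C$. Directing the edges between $v$ and $R\setminus U$ away from $v$ satisfies all of $U$, and so makes $C$ true. Hence the value of $C$ depends on one of these edges.

Different choices of $v$ give different edges, so $C$ depends on at least $M/200$ edges. Each variable depends on at most $d$ edges, so $C$ has width at least $M/(200d)$.

Since $N=O(\sqrt M)$, Theorem D.1 gives refutation size $2^{\Omega(M)}=2^{\Omega(N^2)}$. Decreasing $\delta$ if necessary completes the proof. ∎
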